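# The stationary implicit rules that are stable for nonexpansive mappings in all Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study consistent linear iteration rules with constant real coefficients and geometrically decaying memory. They may be explicit or implicit and may have several stages and steps. We prove that an irreducible rule has bounded orbits for every nonexpansive mapping with a fixed point, in every Banach space, if and only if all its weights are nonnegative. If one weight is negative, there is a nonexpansive mapping of $\ell^\infty$ with a fixed point for which an orbit escapes at linear speed and its residual stays away from zero. Linear speed cannot be improved in general. As applications, we find the exact stability ranges of the generalized implicit rule and of the inertial Mann rule, and we show that the classical fourth-order Runge–Kutta rule is unstable at every step size. We also prove that no Runge–Kutta or linear multistep method of order at least two can replace the implicit Euler method in the Crandall–Liggett theorem.

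**MSC:** 47H09; 47H06; 47J26; 65L20

**Keywords:** generalized implicit rule; nonexpansive mapping; viscosity; Runge–Kutta method; accretive operator; order barrier

## 1 Introduction

Throughout, $X$ is a real Banach space. A mapping $T:X\to X$ is nonexpansive when
$$\|Tx-Ty\|\le\|x-y\|\qquad (x,y\in X),$$
and $F(T)$ denotes its fixed point set. A contraction is a mapping with Lipschitz constant less than one.

Alghamdi *et al.* [2] brought the implicit midpoint rule from differential equations into fixed point theory. Xu *et al.* [3] combined it with the viscosity method of Moudafi [1]. Ke and Ma [4] then showed that the midpoint is only one of many possible choices.

**Theorem 1.1** [4] *Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a Hilbert space, with $F(T)\neq\emptyset$, and let $f:C\to C$ be a contraction. Suppose that $\{s_n\}\subset(0,1)$ is nondecreasing and that $\{\alpha_n\}\subset(0,1)$ satisfies*
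$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad \sum_n|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.1}$$
*Then every sequence in $C$ with $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(s_nx_n+(1-s_n)x_{n+1})$ converges in norm to a fixed point of $T$.*

For a Banach space version of the midpoint case, see [5]. Without viscosity and with constant parameters, the two rules studied in [4] take the form $x_{n+1}=(1-\theta)x_n+\theta T(sx_n+(1-s)x_{n+1})$ with $0<\theta\le1$. Equivalently,
$$x_{n+1}=x_n+h(Tz_n-z_n),\qquad z_n=sx_n+(1-s)x_{n+1}, \tag{1.2}$$
where $h=\theta/(1-\theta(1-s))$ ranges over $(0,1/s]$. This is one discretization of $\dot x=Tx-x$ among many. Which other rules could take its place? The least one must require is that the iterates stay bounded when $T$ has a fixed point.

The closest earlier results come from numerical analysis. Spijker [6] and Kraaijevanger [7] characterized *contractivity* in arbitrary norms by sign conditions on the coefficients; see [11] for recent work on the resulting step size bounds. A failure of contractivity in one step, however, does not imply that any orbit diverges. Hundsdorfer, Mozartova and Spijker [8–10] found that sign conditions also govern *boundedness*, but under a hypothesis that amounts to $\|Tx\|\le\|x\|$. In that class the values of $T$ at different points can be chosen independently. For a single nonexpansive mapping, every evaluation constrains every other one.

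We prove that nonnegative weights are nevertheless necessary for boundedness, for every irreducible stationary rule (Theorem 3.2). Example 3.1 shows why a different mechanism is needed. The rule given there grows exponentially for a mapping with $\|Tx\|\le\|x\|$, but at most linearly for nonexpansive mappings.

Two ingredients of the proof are borrowed. Matching the signs of the data to the signs of the weights is the basic device of [6–10]. Building an extremal mapping from a metric on the indices and its Lipschitz functions follows Bravo and Cominetti [12]. The new ingredient is a superposition of such constructions, started at different times, in which each repairs the defects of the others.

Section 2 defines the rules and recalls an extension lemma. Section 3 contains the divergence theorem and the classification. Section 4 treats Runge–Kutta rules and their viscosity versions, accretive evolution equations, and inertial rules.

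## 2 Preliminaries

Let $P_0,P_1,\dots$ be real $m\times m$ matrices. A *stage* is a pair $u=(n,i)$ in $\mathcal I=\mathbb Z\times\{1,\dots,m\}$. We call $n$ its step and $i$ its type, and write $u-k=(n-k,i)$. The *weights* are
$$p\big((n,i),(n-k,j)\big)=(P_k)_{ij}\quad(k\ge0),$$
and zero for $k<0$. For a function $\varphi$ on $\mathcal I$, put $P\varphi(u)=\sum_vp(u,v)\varphi(v)$. The vector of ones is denoted by $\mathbf 1$.

**Definition 2.1** The sequence $\{P_k\}$ is a *stationary rule* if:

- (A1) $\sum_ke^{2\gamma k}\|P_k\|<\infty$ for some $\gamma>0$;
- (A2) $\widehat P=\sum_kP_k$ satisfies $\widehat P\mathbf 1=\mathbf 1$, and its eigenvalue $1$ is algebraically simple;
- (A3) there are $h>0$ and $c_1,\dots,c_m\in\mathbb R$ such that the *nodes* $t(n,i)=n+c_i$ satisfy $Pt=t-1/h$.

An *orbit* for $T$ consists of bounded starting values $w_{(n,i)}\in X$, $n<0$, together with points satisfying
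$$z_u=\sum_vp(u,v)w_v,\qquad w_u=Tz_u\qquad(u=(n,i),\ n\ge0). \tag{2.1}$$
The rule is *averaging* if all its weights are nonnegative.

Conditions (A2) and (A3) express consistency with $\dot x=Tx-x$ at step size $h$. The matrix $P_0$ describes the implicit coupling. Section 4 puts the usual methods into this form.

A rule may compute the same point twice, and then only the sum of the two corresponding weights matters. To account for this, write $u\sim_0v$ if $t(u)=t(v)$. Write $u\sim_{l+1}v$ if $u\sim_lv$ and
$$\sum_{y\in E}p(u,y)=\sum_{y\in E}p(v,y)\quad\text{for every class $E$ of }\sim_l .$$
These equivalence relations are shift invariant and have at most $m$ classes up to shifts. Hence $\sim_m$ and $\sim_{m+1}$ coincide.

**Definition 2.2** The *merged stages* are the classes of $\sim_m$. The *merged weight* from the class of $u$ to a class $E$ is $\sum_{y\in E}p(u,y)$. A merged stage *depends on* itself and on every merged stage that it reaches along a chain of nonzero merged weights. The rule is *irreducible* if all classes are singletons and every stage depends on stages of all types.

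Every rule with $m=1$ is irreducible. No merging occurs when the $c_i$ are distinct modulo one.

The following lemma is a form of McShane's extension theorem [13].

**Lemma 2.1** *Let $(z_u,w_u)$ be a nonempty family of pairs in a separable normed space $Y$, with $\|w_u-w_v\|\le\|z_u-z_v\|$ for all $u,v$. There are a linear isometry $J:Y\to\ell^\infty$ and an order-preserving nonexpansive mapping $T:\ell^\infty\to\ell^\infty$ such that $TJz_u=Jw_u$ for all $u$.*

*Proof* A countable symmetric norming set of functionals gives a linear isometry $J$ with $\sup_l(Jy)_l=\|y\|$. Define
$$(Tx)_j=\inf_u\Big\{(Jw_u)_j+\sup_l(x-Jz_u)_l\Big\}.$$
Fix $v$. The expression in braces is at least
$$(Jw_u)_j+\|z_v-z_u\|-\|x-Jz_v\|\ge(Jw_v)_j-\|x-Jz_v\|.$$
Taking $u=v$ gives the matching upper bound, so $\|Tx-Jw_v\|\le\|x-Jz_v\|$. Thus $T$ takes values in $\ell^\infty$ and $TJz_v=Jw_v$. The formula shows that $T$ is order preserving and nonexpansive. □

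## 3 Main results

**Theorem 3.1** *Consider a stationary rule in which every merged stage depends on a merged stage whose row contains a negative merged weight. There are an order-preserving nonexpansive mapping $T:\ell^\infty\to\ell^\infty$ with $T0=0$, an orbit for $T$, and constants $c,C>0$ such that*
$$\|z_u\|\ge c(n+1),\qquad \|z_u-Tz_u\|\ge c\qquad(u=(n,i),\ n\ge0) \tag{3.1}$$
*and*
$$\|w_u-w_v\|\le C\big(1+|t(u)-t(v)|\big)\qquad(u,v\in\mathcal I). \tag{3.2}$$

*Proof* The orbit will be constant on merged stages. In this proof, $u,v,y$ therefore denote merged stages and $p$ denotes merged weights. We still have $P1=1$ and $Pt=t-1/h$.

Let $V$ be the space of shift-invariant functions of merged stages. It is a $\widehat P$-invariant subspace of $\mathbb R^m$ containing $\mathbf 1$, so $1$ is a simple eigenvalue of $P$ on $V$.

We also adjoin a symbol $*$ for the fixed point, with $*-k=*$. For any function $\varphi$ used as a coordinate, we set $\varphi(*)=P\varphi(*)=0$.

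*Step 1. A metric on the stages.*

Let $\delta\in(0,1]$ be the least positive difference of two nodes. If $u\ne v$ and $t(u)=t(v)$, let $l=l(u,v)\in\{1,\dots,m\}$ be the first index with $u\not\sim_lv$. Then some class $E(u,v)$ of $\sim_{l-1}$ receives different total weights from $u$ and $v$. Choose these classes compatibly with shifts. There are only finitely many such pairs up to shifts, so for some $\sigma\in(0,1)$ all of them satisfy
$$|P1_{E(u,v)}(u)-P1_{E(u,v)}(v)|\ge2\sigma .$$

For $u\neq v$, define
$$\rho(u,v)=\begin{cases}|t(u)-t(v)|,&t(u)\ne t(v),\\ \delta\sigma^{l(u,v)},&t(u)=t(v).\end{cases}$$
On each set of stages with a common node, $\rho$ is an ultrametric of diameter less than $\delta$. Hence $\rho$ is a metric, and its nonzero values are at least $\rho_0=\delta\sigma^m$. Lipschitz constants and closed balls $B(u,r)$ will refer to $\rho$.

If $u\ne v$ have the same node, the function $\varphi_{uv}=\delta\sigma^{l(u,v)-1}1_{E(u,v)}$ is $1$-Lipschitz, and
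$$|P\varphi_{uv}(u)-P\varphi_{uv}(v)|\ge2\rho(u,v). \tag{3.3}$$

By (A1), the constant
$$M=\sup_u\sum_y2|p(u,y)|\,\rho(u,y)\,e^{\gamma\rho(u,y)}$$
is finite. For $1$-Lipschitz functions $\varphi,\varphi'$ and $r\ge0$, we have
$$|P\varphi(u)-\varphi(u)|\le M, \tag{3.4}$$
$$|P\varphi(u)-P\varphi'(u)|\le Me^{-\gamma r}\quad\text{if }\varphi=\varphi'\text{ on }B(u,r). \tag{3.5}$$

Let $|P|$ be the operator with weights $|p(u,v)|$. Then $|P|1\ge1$, with strict inequality in every row that contains a negative weight. By the hypothesis, $|P|^q1>1$ everywhere for some integer $q$. Let $\nu\in V$ be a small positive multiple of $\sum_{k<q}|P|^k1$. Then, for some $\eta>0$,
$$0<\nu\le\rho_0/4,\qquad |P|\nu\ge\nu+4\eta. \tag{3.6}$$
Put $\kappa=\min\{1/2,h\eta\}$.

*Step 2. A family of coordinates and its defect.*

Define
$$g(y)=\big(\kappa t(y)+\nu(y)\big)1_{\{t(y)\ge0\}},$$
$$\widetilde U_v(y)=\kappa t(y)+\nu(y)\operatorname{sgn}p(v,y),\qquad U_v=\widetilde U_v\,1_{\{t\ge0\}}.$$
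Each of these functions is the sum of a $\frac12$-Lipschitz function and a function of oscillation at most $\rho_0/2$. Each is therefore $1$-Lipschitz. Moreover $|U_v|\le g$, and (3.6) gives
$$P\widetilde U_v(v)=\kappa t(v)-\kappa/h+|P|\nu(v)\ge g(v)+3\eta\qquad\text{if }t(v)\ge0. \tag{3.7}$$

Let $\mathcal L$ be the set of $1$-Lipschitz functions $\varphi$ with $|\varphi|\le g$. We use them as coordinates, and measure the failure of nonexpansiveness by
$$\Lambda(u,v)=\sup_{\varphi\in\mathcal L}|\varphi(v)-\varphi(u)|-\sup_{\varphi\in\mathcal L}|P\varphi(v)-P\varphi(u)|.$$
The first supremum is at most $g(u)+g(v)$. If $u,v\neq*$, it is also at most $\rho(u,v)$.

Call a pair $(u,v)$ *ordered* if $t(u)<t(v)$ or $u=*\neq v$. For an ordered pair put
$$K(u,v)=\tfrac12\big(g(u)+g(v)-t(v)+t(u)\big),\qquad K(*,v)=-\infty .$$
We claim that the following hold for a sufficiently large integer $L$.

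- (a) Always $\Lambda(u,v)\le2M$. If $g(u)=g(v)=0$, then $\Lambda(u,v)\le0$.
- (b) If $t(u)<t(v)$, then $\Lambda(u,v)\le2Me^{-\gamma K(u,v)/2}$.
- (c) Let $(u,v)$ be ordered, with $t(v)\ge L$ and $K(u,v)\le-L$. If $u=*$ or $|t(u)|\ge L$, then $\Lambda(u,v)\le-\eta$.
- (d) If $u\neq v$ and $t(u)=t(v)\ge L$, then $\Lambda(u,v)\le-\rho_0$.

Assertion (a) follows from (3.4) and the bound on the first supremum.

For (b) and (c), suppose that $t(u)<t(v)$. Write $K=K(u,v)$ and set
$$\ell(y)=t(y)-t(v)+g(v)-K.$$
Then $\ell(v)=g(v)-K$ and $\ell(u)=K-g(u)$.

In (b) we may assume that $K\ge0$, by (a). Since $g$ is $1$-Lipschitz, $K\le\min\{g(u),g(v)\}$. Hence $|\ell|\le g$ on $B(u,K/2)\cup B(v,K/2)$. The function $\max\{-g,\min\{\ell,g\}\}$ belongs to $\mathcal L$ and equals $\ell$ on both balls. By (A3), $P\ell(v)-P\ell(u)=\rho(u,v)$. Now (3.5) gives (b).

For (c), take $L$ so large that $\kappa L/2\ge\max\nu$ and $Me^{-\gamma L/2}\le\eta$. If $u=*$, then (3.5) and (3.7) give $PU_v(v)\ge g(v)+2\eta$, which suffices. Otherwise use
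$$\varphi=\max\{-U_u,\min\{\ell,U_v\}\}\in\mathcal L .$$
On $B(v,L/2)$ we have $\ell\ge g$ and $U_u,U_v\ge0$. Thus $\varphi=\widetilde U_v$ there, and
$$P\varphi(v)\ge g(v)+2\eta .$$
On $B(u,L/2)$ we have $\ell\le-g$, so $\varphi=-U_u$. On that ball, $U_u$ equals $\widetilde U_u$ if $t(u)\ge L$ and vanishes if $t(u)\le-L$. In both cases
$$-P\varphi(u)\ge g(u)-\eta .$$
Adding the last two inequalities proves (c).

For (d), note that $E(u,v)$ lies within a uniformly bounded distance of $u$. For large $L$ we thus have $g\ge1$ on $E(u,v)$, so $\varphi_{uv}\in\mathcal L$. Then (3.3) gives $\Lambda(u,v)\le-\rho(u,v)$.

*Step 3. Superposition of shifted families.*

For $0<\lambda\le\gamma\kappa/8$, put
$$S(u,v)=\sum_{k\ge0}e^{-\lambda k}\Lambda(u-k,v-k).$$
We show that, for all sufficiently small $\lambda$,
$$S(u,v)\le\frac{\eta}{1-e^{-\lambda}}\,e^{-\lambda t(v)}\qquad\text{for all ordered pairs with }t(v)\ge0. \tag{3.8}$$

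Write $K_k=K(u-k,v-k)$. This sequence is nonincreasing, and $K_{k-1}\ge K_k+\kappa/2$ whenever $1\le k\le t(v)$. Let $k_0$ be the least $k\ge0$ such that $K_k\le-L$ or $k>t(v)$.

For $k<k_0$ we have $K_k\ge-L+\kappa(k_0-1-k)/2$. By (b), these terms contribute at most
$$2Me^{\gamma L/2}e^{-\lambda k_0}\sum_{j\ge1}e^{\lambda j-\gamma\kappa(j-1)/4}\le C_1e^{-\lambda k_0},$$
where $C_1$ does not depend on $\lambda$, $u$ or $v$.

For $k_0\le k\le t(v)$, assertion (c) applies unless $t(v)-k<L$, or $u\neq*$ and $|t(u)-k|<L$. There are at most $3L$ exceptional values of $k$, and for these we use (a). The terms with $k>t(v)$ are nonpositive, again by (a).

With $C_2=C_1+3L(2M+\eta)$, it follows that
$$
\begin{aligned}
S(u,v)&\le C_2e^{-\lambda k_0}-\eta\sum_{k=k_0}^{\lfloor t(v)\rfloor}e^{-\lambda k}\\
&=\Big(C_2-\frac{\eta}{1-e^{-\lambda}}\Big)e^{-\lambda k_0}+\frac{\eta\, e^{-\lambda(\lfloor t(v)\rfloor+1)}}{1-e^{-\lambda}} .
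\end{aligned}
$$
The bracket is negative for small $\lambda$. This proves (3.8).

For distinct stages with the same node, (a) and (d) give
$$S(u,v)\le-\rho_0+2MLe^{-\lambda(t(v)-L)}\qquad\text{if }t(u)=t(v)\ge L. \tag{3.9}$$

*Step 4. A scalar coordinate that absorbs the remaining defect.*

Define $Q_\lambda:V\to V$ by $Q_\lambda\xi=e^{\lambda t}P(e^{-\lambda t}\xi)$. By (A1), $Q_\lambda$ is analytic near $\lambda=0$. By (A3), $Q_\lambda1=1+\lambda/h+O(\lambda^2)$. Since $1$ is a simple eigenvalue of $Q_0$, the operator $Q_\lambda$ has a real eigenvalue and eigenvector of the form
$$\mu=1+\lambda/h+O(\lambda^2),\qquad \xi=1+O(\lambda^2).$$
Fix $\lambda$ so small that (3.8) holds, $\mu>1$, $\frac12\le\xi\le2$, and
$$\xi(u)-e^{-\lambda\delta}\xi(v)\ge\lambda\delta/2\quad\text{for all }u,v.$$

Let $\psi=e^{-\lambda t}\xi\,1_{\{t\ge0\}}$. For $t(u)\ge0$, condition (A1) gives
$$P\psi(u)=\mu\psi(u)+O\big(e^{-\gamma t(u)}\big).$$
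If $0\le t(u)<t(v)$, then $\psi(u)-\psi(v)\ge\frac12\lambda\delta e^{-\lambda t(u)}$. Put
$$\Lambda_0(u,v)=|\psi(u)-\psi(v)|-|P\psi(u)-P\psi(v)|.$$
Since $\mu>1$ and $\lambda<\gamma$, there are $c_0>0$ and $N$ such that
$$\Lambda_0(u,v)\le-c_0e^{-\lambda t(v)}$$
for all ordered pairs in $\{t\ge N\}\cup\{*\}$. For pairs with the same node, $\Lambda_0(u,v)\le O(e^{-\gamma t(v)})$.

Let $D=\eta/(c_0(1-e^{-\lambda}))$. After enlarging $N$, we obtain from (3.8) and (3.9) that
$$S(u,v)+D\Lambda_0(u,v)\le0\qquad\text{for all }u,v\in\{t\ge N\}\cup\{*\}. \tag{3.10}$$

*Step 5. The mapping and the orbit.*

Let $Y$ be the $\ell^1$-sum of $\mathbb R$ and of copies of $\ell^\infty(\mathcal L)$ indexed by $k\ge0$. Define $w_u\in Y$ to have scalar component $D\psi(u)$ and $k$th component
$$\varphi\longmapsto e^{-\lambda k}\varphi(u-k).$$
Then $w_u=0$ for $t(u)<0$, and
$$\|w_u-w_v\|\le2D+\frac{\rho(u,v)}{1-e^{-\lambda}}.$$
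Hence $z_u=\sum_vp(u,v)w_v$ converges in $Y$. Put $z_*=w_*=0$. Shift invariance of the weights gives
$$\|w_u-w_v\|-\|z_u-z_v\|=S(u,v)+D\Lambda_0(u,v).$$

By (3.10), Lemma 2.1 applies in the closed span of the $w_u$, which is separable. After embedding this span in $\ell^\infty$, we obtain an order-preserving nonexpansive $T$ with $T0=0$ and $Tz_u=w_u$ whenever $t(u)\ge N$.

The coordinate $g\in\mathcal L$ in the component $k=0$ gives
$$\|z_u\|\ge Pg(u)\ge\kappa t(u)-M.$$
The coordinate $\varphi=\max\{-g,\min\{t-t(u),g\}\}$ agrees with $t-t(u)$ on $B(u,g(u)/2)$. By (A3) and (3.5),
$$\|w_u-z_u\|\ge\varphi(u)-P\varphi(u)\ge1/h-Me^{-\gamma g(u)/2}.$$
Finally, renumber the steps so that step $0$ is sufficiently late. Only finitely many starting values are nonzero, and (2.1), (3.1) and (3.2) hold. □

**Theorem 3.2** *For an irreducible stationary rule, the following are equivalent.*

1. *The rule is averaging.*
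2. *For every Banach space $X$ and every nonexpansive $T:X\to X$ with $F(T)\ne\emptyset$, all orbits are bounded.*
3. *For every order-preserving nonexpansive $T:\ell^\infty\to\ell^\infty$ with $T0=0$, all orbits satisfy $\liminf_n n^{-1}\min_i\|z_{(n,i)}\|=0$.*

*Moreover, if every orbit in statement 2 satisfies $\inf_u\|z_u-Tz_u\|=0$, then the rule is averaging.*

*Proof* Assume statement 1, and let $x^*\in F(T)$. Suppose that $\|w_v-x^*\|\le R$ for all stages before step $n$, but that $R'=\max_i\|w_{(n,i)}-x^*\|>R$. Among the stages of step $n$ attaining this maximum, take a stage $u$ with the smallest node. Since
$$R'\le\|z_u-x^*\|\le\sum_vp(u,v)\|w_v-x^*\|\le R',$$
every $v$ with $p(u,v)>0$ also attains the maximum. Thus $Pt(u)\ge t(u)$, contrary to (A3). Statement 2 follows by induction, and it implies statement 3.

If an irreducible rule has a negative weight, every stage depends on a stage whose row contains one. Theorem 3.1 then gives the remaining assertions. □

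**Example 3.1** The linear growth in (3.1) is best possible. Consider
$$z_n=\tfrac15\big(w_{n-1}+w_{n-2}+w_{n-3}-w_{n-4}+w_{n-5}+w_{n-6}+w_{n-7}\big).$$
With $[i,j]=w_{n-i}-w_{n-j}$, we have
$$
\begin{aligned}
5(z_n-z_{n-1})&=[1,4]-[4,5]+[5,8],\\
5(z_n-z_{n-2})&=[1,4]+[2,4]+[6,8]+[6,9],\\
5(z_n-z_{n-3})&=[1,4]+[2,4]+[3,8]+[7,9]+[7,10].
\end{aligned}
$$
Let $T$ be nonexpansive, and choose $C$ so that $\|w_i-w_j\|\le C\max\{2,|i-j|\}$ for $i,j\le2$. Suppose that this bound holds for $i,j<n$. The three identities extend it to $(n,n-k)$ for $k=1,2,3$. The triangle inequality through $w_{n-2}$ extends it to $k\ge4$. Hence every orbit is $O(n)$.

If we required only $\|Tx\|\le\|x\|$, we could take $w_n=\|z_n\|e_n$, with $e_n$ the unit vectors of $\ell^1(\mathbb Z)$. The absolute weights sum to $7/5$, so the growth would be exponential.

**Remark 3.1** Theorem 3.2 concerns all Banach spaces together. In a fixed space, negative weights can be harmless. For instance, in a Hilbert space the step (1.2) is nonexpansive whenever $0\le s\le1$ and $h(2s-1)\le1$. This includes the midpoint rule at every step size.

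## 4 Applications

### 4.1 Runge–Kutta rules and viscosity

A Runge–Kutta method is given by an $m\times m$ matrix $A$ and a vector $b$ with $b^{\top}\mathbf 1=1$. Applied to $\dot x=Tx-x$ with step size $h>0$, it reads
$$z_n=\mathbf 1x_n+hA(w_n-z_n),\qquad x_{n+1}=x_n+hb^{\top}(w_n-z_n), \tag{4.1}$$
where $z_n\in X^m$ and $w_n=Tz_n$ componentwise. Assume that $G=(I+hA)^{-1}$ exists, and put
$$P_0=I-G,\qquad d=G\mathbf 1,\qquad \beta^{\top}=hb^{\top}G,\qquad r=1-\beta^{\top}\mathbf 1.$$
Then (4.1) becomes
$$z_n=dx_n+P_0w_n,\qquad x_{n+1}=rx_n+\beta^{\top}w_n.$$

If $|r|<1$, the matrices $P_0$ and $P_k=r^{k-1}d\beta^{\top}$, $k\ge1$, form a stationary rule. Condition (A1) is clear. The matrix
$$I-\widehat P=G-\frac{G\mathbf 1b^{\top}G}{b^{\top}G\mathbf 1}$$
has kernel $\mathbb R\mathbf 1$, and its range is annihilated by $b^{\top}$. Since $b^{\top}\mathbf 1=1$, this proves (A2). For $Tx=x+1/h$ on $\mathbb R$, equations (4.1) have the solution $x_n=n$, $z_n=n\mathbf 1+A\mathbf 1$. This proves (A3) with $c=A\mathbf 1$.

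Every orbit of this rule gives a solution of (4.1), namely
$$x_n=\sum_{k\ge1}r^{k-1}\beta^{\top}w_{n-k}. \tag{4.2}$$
Since $\beta^{\top}\mathbf 1>0$ and $d\ne0$, the rule is averaging exactly when
$$P_0\ge0,\qquad d\ge0,\qquad \beta\ge0,\qquad r\ge0 \tag{4.3}$$
entrywise. These are Kraaijevanger's conditions of absolute monotonicity. He proved that a method satisfying them for all sufficiently small $h>0$ has order at most six, and at most four if it is explicit [7].

Call a method *stable at $h$* if all its sequences $\{x_n\}$ are bounded, for every nonexpansive mapping with a fixed point in every Banach space. Say that it *escapes at $h$* if, for some nonexpansive $T$ on $\ell^\infty$ with $T0=0$, one of its sequences satisfies $\liminf_n\|x_n\|/n>0$.

**Theorem 4.1** *Let $I+hA$ be invertible. If $|r|\ge1$, the method escapes at $h$. If $|r|<1$ and the associated rule is irreducible, the method is stable at $h$ when (4.3) holds, and escapes at $h$ otherwise. In the irreducible case, stability at a single step size forces order at most six, and at most four for explicit methods.*

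*Proof* The stability function $R(\zeta)=1+\zeta b^{\top}(I-\zeta A)^{-1}\mathbf 1$ is nonconstant, and $r=R(-h)$. If $|r|\ge1$, the open mapping theorem gives a small $\mu\in\mathbb C$ with $|R(h(\mu-1))|>1$. For $Tx=\mu x$ on $\mathbb C$ the iterates grow exponentially. Lemma 2.1 transfers this example to $\ell^\infty$.

Let $|r|<1$. Any initial point $x_0$ is represented by constant starting values, so (4.3) implies stability by Theorem 3.2. If (4.3) fails, take the orbit of Theorem 3.1. By (3.2) and (4.2), $x_n-z_{(n,1)}$ is bounded, so the method escapes.

For the last assertion, let
$$\mathcal K=\begin{pmatrix}A&0\\ b^{\top}&0\end{pmatrix},\qquad \Pi_h=I-(I+h\mathcal K)^{-1}.$$
Condition (4.3) says that $\Pi_h$ is nonnegative with row sums at most one. For $0<\theta<1$, put $W=\sum_{k\ge0}(1-\theta)^k\Pi_h^k$. Then $\Pi_{\theta h}=\theta W\Pi_h$ and $I-\Pi_{\theta h}=W(I-\Pi_h)$. Thus (4.3) holds for all smaller step sizes, and the order bounds of [7] apply. □

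**Corollary 4.1**

1. *For $0\le s\le1$, the generalized implicit rule (1.2) is stable if $sh\le1$ and escapes if $sh>1$.*
2. *The classical fourth-order Runge–Kutta method, the extragradient method and the two-stage Gauss method escape at every $h>0$.*

*Proof* In the first case $m=1$, $A=1-s$ and $r=(1-sh)/(1+(1-s)h)$. The other quantities in (4.3) are nonnegative.

In the remaining cases we may assume that $|r|<1$. For the classical method, the pairs with equal nodes are $\{(n,2),(n,3)\}$ and $\{(n,4),(n+1,1)\}$. In each pair, the first stage puts total weight zero on the pair, while the second puts $h/2$ and $h/6$, respectively. Hence nothing is merged. Each stage depends on the preceding one, so the rule is irreducible. Finally, $(P_0)_{42}=-h^2/2<0$.

The extragradient method has $a_{21}=1$, all other $a_{ij}=0$, and $b^{\top}=(0,1)$. The same argument gives irreducibility, and $\beta_1=-h^2<0$.

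For the Gauss method the nodes are distinct modulo one. The off-diagonal entries of $P_0$ are $h(\frac14\pm\frac{\sqrt3}6)/\det(I+hA)$. Both are nonzero, and one is negative. □

Thus, for constant $s\in(0,1)$, the two rules of Ke and Ma fill exactly the stable range of (1.2).

For the classical method with $h\le1$, the polynomial $R(h(\mu-1))$ has nonnegative coefficients in $\mu$. Its step is then nonexpansive for every *linear* nonexpansive $T$, so the instability is purely nonlinear.

We next add viscosity. Suppose that the matrix $|P_0|$ of absolute values has spectral radius less than one. This holds for explicit methods, and for every method when $h$ is small. The stage equations then have a unique solution, and (4.1) defines a Lipschitz mapping $\Phi_T:x_n\mapsto x_{n+1}$. Consider
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\Phi_T(x_n). \tag{4.4}$$

**Theorem 4.2** *Suppose that $|P_0|$ has spectral radius less than one and that the method escapes at $h$. Then (4.4) has an unbounded solution for $f=0$, some $\{\alpha_n\}\subset(0,1)$ satisfying (1.1), and some nonexpansive mapping of $\ell^\infty$ with a fixed point.*

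*Proof* Let $x_n,z_u,w_u$ be an escaping solution of (4.1), so that $\|w_u\|\le\|z_u\|$. First fix arbitrary $\alpha_0,\dots,\alpha_{N-1}\in(0,1)$, and put $\alpha_n=0$ for $n\ge N$.

Let $\zeta_u$ be the stages of (4.4) for the scalar mapping $x\mapsto\mu x$, with $f=0$ and initial point $1$. For $\mu=1$, all stages of step $n$ equal $\prod_{k<n}(1-\alpha_k)$. For $\mu<1$ close to $1$, we have $0<R(h(\mu-1))<1$. We can therefore fix $\mu\in(0,1)$ and $\vartheta>0$ such that all stages are positive, and each stage before step $N$ exceeds each stage from step $N$ onward by at least $\vartheta$.

In the $\ell^1$-sum $\mathbb R\oplus\ell^\infty$, prescribe
$$
\begin{aligned}
(\zeta_u,0)&\mapsto(\mu\zeta_u,0)&&\text{before step }N,\\
\big(\zeta_u,\varepsilon(z_{u-N}-x_0)\big)&\mapsto\big(\mu\zeta_u,\varepsilon(w_{u-N}-x_0)\big)&&\text{from step $N$ onward},\\
(0,-\varepsilon x_0)&\mapsto(0,-\varepsilon x_0).
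\end{aligned}
$$
The distance between second components can increase only for a pair taken from the first two lines, and then by at most $2\varepsilon\|x_0\|$. For such a pair, the distance between first components decreases by at least $(1-\mu)\vartheta$. The prescription is therefore nonexpansive for small $\varepsilon>0$.

Lemma 2.1 now gives a nonexpansive mapping of $\ell^\infty$ with a fixed point and an initial point, both of norm at most one, for which (4.4) is unbounded. Indeed, before the embedding, the second component of the $n$th iterate is $\varepsilon(x_{n-N}-x_0)$ for $n\geq N$.

We construct $\{\alpha_n\}$ in rounds $k=1,2,\dots$. In round $k$, append $2^k$ terms equal to $2^{-k}$, and let $T_k$ be the mapping just obtained for the current list. Then append zeros until an iterate for $T_k$ has norm greater than $k$. By continuity, these zeros can be replaced by a small constant in $(0,2^{-k})$.

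The resulting sequence satisfies (1.1). The product of the $T_k$, acting on the $\ell^\infty$-sum of their spaces, has the required properties. □

### 4.2 An order barrier for accretive evolution equations

An operator $B:D(B)\to X$ is *m-accretive* if $(I+\tau B)^{-1}$ is everywhere defined and nonexpansive for each $\tau>0$. Crandall and Liggett [14] proved that, for $x^0\in\overline{D(B)}$, the implicit Euler approximations $(I+B/N)^{-N}x^0$ converge. Their limit $x(1)$ is the value at time one of the mild solution of $\dot x=-Bx$, $x(0)=x^0$.

For linear, densely defined $B$ and $x^0\in D(B)$, A-stable rational approximations of any order also converge [15]. We show that this fails for nonlinear operators.

Besides (4.1), we consider linear multistep methods
$$\sum_{j=0}^qa_jx_{n-j}=h\sum_{j=0}^qb_j(Tx_{n-j}-x_{n-j}),$$
where $a_0\ne0$ and the polynomials $a(y)=\sum a_jy^j$ and $b(y)=\sum b_jy^j$ are coprime.

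**Lemma 4.1** *Every Runge–Kutta or linear multistep method of order at least two escapes at all sufficiently large $h$.*

*Proof* For a Runge–Kutta method, $I+hA$ is invertible for large $h$, and we may assume that $|r|<1$. Since $b^{\top}c=\frac12$, the method integrates linear functions of time exactly. Hence
$$H(n,i)=\tfrac12t(n,i)^2+\chi_i,\qquad \chi_i=(Ac)_i-\tfrac12c_i^2,$$
satisfies $H=P(H+t/h)$. Define $m_2(u)=\sum_vp(u,v)(t(u)-t(v))^2$. Expanding the identity for $H$ gives
$$m_2-2/h^2=2(I-\widehat P)\chi.$$

The function $m_2$ lies in the space $V$ from the proof of Theorem 3.1. By (A2), $V=\mathbb R\mathbf 1\oplus(I-\widehat P)V$, and $\mathbf 1$ is not in the range of $I-\widehat P$. Consequently $m_2-2/h^2\in(I-\widehat P)V$.

Suppose that the hypothesis of Theorem 3.1 fails. Then some nonempty shift-invariant set of merged stages is closed under dependence and has only nonnegative weights. Modulo shifts, these weights form a finite stochastic matrix. Let $\pi$ be an invariant probability for it. Then $\pi(m_2)=2/h^2$. On this set, however,
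$$m_2(u)\ge\delta\sum_vp(u,v)\,|t(u)-t(v)|\ge\delta/h.$$
Thus $h\le2/\delta$, where the least node gap $\delta$ does not depend on $h$. For larger $h$, Theorem 3.1 and (4.2) show that the method escapes.

For a multistep method, take $h>2$ with $a_0+hb_0\ne0$. Suppose first that $a+hb$ has a zero in the closed unit disc. Choose a nearby $y$ with $0<|y|<1$. Then $\mu=1+a(y)/(hb(y))$ is small, and $x_n=y^{-n}$ is a solution for $Tx=\mu x$ on $\mathbb C$. The method escapes by Lemma 2.1.

Otherwise, the coefficients defined by
$$\sum_kP_ky^k=\frac{hb(y)}{a(y)+hb(y)}$$
decay geometrically. Order two gives $\sum_kP_ke^{-k\zeta}=(1+\zeta/h)^{-1}+O(\zeta^3)$. Hence they form a stationary rule, and
$$\sum_kk(k-1)P_k=\frac2{h^2}-\frac1h<0.$$
Some weight is negative, so Theorem 3.1 applies. □

**Theorem 4.3** *Fix a Runge–Kutta or linear multistep method of order at least two, or the rule (1.2) with $0<s\le1$. There are an m-accretive operator $B$ on $\ell^\infty$, a point $x^0\in D(B)$ and $c>0$ with the following property.*

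*Apply the method to $\dot x=-Bx$ with step size $1/N$. Start at $x^0$ or, for a multistep method, at suitable points within $O(1/N)$ of $x^0$. For all large $N$, either the equations of the method have no solution, or they have a solution whose $N$th iterate is at distance at least $c$ from $x(1)$.*

*Proof* By Lemma 4.1 or Corollary 4.1, the method escapes at some $h$, with a mapping $T$ and a sequence $\{x_n\}$. Identify $\ell^\infty$ with the $\ell^\infty$-sum of countably many copies of itself. Define
$$(By)_N=h\big(Ny_N-T(Ny_N)\big)\qquad(N\ge1),$$
on the set of $y$ for which this sequence is bounded.

Each component of $B$ has the form $hN(I-T_N)$, where $T_Ny=T(Ny)/N$ is nonexpansive and fixes $0$. Its resolvents are everywhere defined, nonexpansive and fix $0$. Hence $B$ is m-accretive.

The point $x^0=(x_0/N)_{N\ge1}$ lies in $D(B)$. The $N$th component of $x(1)$ has norm at most $\|x_0\|/N$. For a multistep method, obtain the $j$th starting value from $x^0$ by replacing its $N$th component with $x_j/N$.

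At step size $1/N$, the sequence $x_n/N$ solves the $N$th component of the numerical equations. If the full equations have a solution, we may replace its $N$th component by this sequence. The error at time one is then at least $(\|x_N\|-\|x_0\|)/N$, whose lower limit is positive. □

For the implicit midpoint rule and the second-order backward differentiation formula, the numerical equations are uniquely solvable by resolvents. For these methods, Theorem 4.3 states that the numerical solution does not converge to the mild solution.

### 4.3 The inertial Mann rule

Let $0\le\omega<1$ and $0<\theta\le1$. Rules of the form
$$z_n=x_n+\omega(x_n-x_{n-1}),\qquad x_{n+1}=(1-\theta)z_n+\theta Tz_n \tag{4.5}$$
were studied in Hilbert spaces by Maingé [16]. The extrapolation in (4.5) need not produce a negative weight.

**Theorem 4.4** *The rule (4.5) has bounded iterates for every nonexpansive mapping with a fixed point, in every Banach space and for all $x_{-1},x_0$, if and only if*
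$$\theta\le\Big(\frac{1-\omega}{1+\omega}\Big)^2. \tag{4.6}$$

*Proof* Eliminating $x_n$ gives the weights
$$\sum_kP_ky^k=\frac{\theta y(1+\omega-\omega y)}{(1-r_1y)(1-r_2y)},$$
where $r_1+r_2=(1-\theta)(1+\omega)$ and $r_1r_2=(1-\theta)\omega$. Both $r_j$ lie in the open unit disc. Also $\sum P_k=1$ and $\sum kP_k=(1-\omega)/\theta>0$. This is therefore a stationary rule with $m=1$.

Its orbits correspond to the solutions of (4.5), since $w_{-2}$ and $w_{-1}$ can be chosen to produce any $x_{-1}$ and $x_0$. By Theorem 3.2, it remains to decide when all $P_k$ are nonnegative.

The cases $\omega=0$ and $\theta=1$ are immediate. In the other cases, (4.6) holds exactly when $r_1$ and $r_2$ are real.

If they are not real, the series has a finite radius of convergence but no positive singularity. By Pringsheim's theorem, it has a negative coefficient.

If they are real, with $r_1\ge r_2>0$, then
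$$r_1\ge\tfrac12(1-\theta)(1+\omega)\ge\frac{2\omega}{1+\omega}.$$
Both $(1+\omega-\omega y)/(1-r_1y)$ and $1/(1-r_2y)$ then have nonnegative coefficients, and so does their product. □
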